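# Silent Audiences and the Cost of Credible Communication in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pin's (2026) model of information clubs, agents form costly links, talk about Gaussian signals, and try to match both the state and their neighbors' actions. Only cliques sustain full revelation. We ask how much welfare must be given up to make communication credible. Clique partitions can lose an arbitrarily large factor. *Panels*, in which speakers report truthfully to one another and to a silent audience, do much better. Suppose that linking costs are convex and that the population is large, with finitely many precision levels in positive proportions. Then some panel equilibrium has total loss at most $121/72+o(1)$ times that of the best network with automatic signal sharing and no miscoordination penalty. With transfers, the same guarantee holds against every seceding coalition. No guarantee below $5/3$ holds across all parameters, whatever networks and strategies are used. The optimal constant therefore lies between $1.666$ and $1.681$.

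## 1 Introduction

How much does a society lose because its members can lie to one another? A planner who could force disclosure might connect each forecaster to a distant expert and to a few nearby colleagues. When disclosure is voluntary, such overlapping circles invite distortion. Closed clubs remove the temptation, but they are an expensive way to share an expert, since everyone who hears her must also be linked to everyone else who does.

We study this trade-off in the model of Pin (2026). Our benchmark is deliberately demanding. The planner picks any network, neighbors observe each other's signals directly, and disagreement is free. No strategy profile of the actual game can do better.

Our first contribution is to show that restricting attention to cliques can be arbitrarily costly, and that credibility does not require this restriction. In a *panel*, speakers are linked to all members, while listeners are linked only to speakers and say nothing. Every panel supports an equilibrium in which all speakers tell the truth.

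Our second and main contribution is a nearly exact worst-case bound. In a large population with finitely many precision levels, panels come within a factor $121/72$ of the benchmark. The factor does not depend on the prior, the precisions, the convex cost function, or the weight on coordination. Transfers can be arranged so that no seceding coalition improves its total loss by a larger factor. In the other direction, there are economies in which no network and no strategy profile beats a factor arbitrarily close to $5/3$. To prove this, we show that panels approach the best feasible outcome as coordination becomes important, provided linking costs grow faster than quadratically.

The closest work is Pin (2026), from which we take the model. Its May version shows that cliques are truthful, that the core consists of assortative cliques, and that mixed cliques can yield higher welfare. The December revision proves that only clique partitions are fully revealing. It also shows that automatic sharing leaves the core unchanged, and that sorting minimizes welfare among clubs of a common size. Its Example B-3, in which the center of a three-agent line speaks and the ends are silent, is a panel. Our Proposition 1 extends that example and Pin's argument for cliques. Pin's welfare comparisons are among clique partitions, whereas ours range over all networks and all strategies.

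The paper also belongs to the literature on cheap talk (Crawford and Sobel, 1982) among many players. Hagenbach and Koessler (2010) and Galeotti, Ghiglino and Squintani (2013) characterize who reports truthfully to whom when preferences differ. The latter relate welfare to the number and spread of truthful messages. Bhowmik et al. (2026) find that network position can coarsen communication even without bias. We bound the welfare effect of such constraints when the network can be designed. Panels have the core–periphery shape found by Galeotti and Goyal (2010), where it arises from costly information acquisition.

Finally, Donahue and Kleinberg (2021) bound the ratio between stable and optimal partitions in a data-sharing game by nine. Their benchmark is itself a partition, while ours allows overlapping neighborhoods. Our passage from cost shares to partitions is the standard duality for large coalitional games (Shapley, 1967; Wooders, 1983), and multiplicative approximate cores appear in Faigle and Kern (1993). The new step is Lemma 2, a charging argument in the spirit of the weight functions used in bin packing (Johnson et al., 1974).

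Section 2 sets out the model, Section 3 introduces panels, and Section 4 states the bounds. Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Model

There is a set $N$ of $n$ agents and a state $\theta\sim\mathcal N(0,\sigma^{-1})$, with $\sigma>0$. In an undirected network $g$, agent $i$ has neighbors $N_i$, degree $d_i=|N_i|$, and closed neighborhood $\bar N_i=N_i\cup\{i\}$. Once $g$ is fixed, play has three stages.

1. **Information.** Agent $i$ sees $x_i=\theta+\eta_i$, where $\eta_i\sim\mathcal N(0,\tau_i^{-1})$. The state and the errors are independent. The precisions $\tau_i>0$ are commonly known.
2. **Communication.** Simultaneously, each agent sends a private real message to each neighbor.
3. **Actions.** Each agent chooses $a_i\in\mathbb R$, knowing her signal and the messages she sent and received.

Agent $i$ minimizes the expectation of
$$
(a_i-\theta)^2+\frac{\gamma}{d_i}\sum_{j\in N_i}(a_i-a_j)^2+c(d_i),
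$$
where $\gamma>0$ and the middle term is absent if $d_i=0$. The cost function $c:\{0,1,\dots\}\to\mathbb R_+$ is convex, satisfies $c(0)=0$, and is not identically zero. Thus $c(d)$, $c(d)/d$ and $c(d)/(d+1)$ are nondecreasing, and $c(d)\to\infty$.

Equilibrium means perfect Bayesian equilibrium. The *total loss* of a strategy profile is the sum of the agents' ex-ante losses. Write
$$
S_A=\sum_{\ell\in A}\tau_\ell,\qquad f(S)=\frac1{\sigma+S},
$$
so that $f(S_A)$ is the posterior variance given the signals of $A$.

**Definition 1 (Frictionless loss).** For a network $g$ on a set $B$ of agents, let
$$
\Lambda(g)=\sum_{i\in B}\big[f(S_{\bar N_i})+c(d_i)\big].
$$
Let $\Lambda^*(B)$ be the minimum of $\Lambda(g)$ over all networks on $B$.

Agent $i$'s action can depend only on the signals in $\bar N_i$. Hence every strategy profile on $g$ has total loss at least $\Lambda(g)$. This is Pin's payoff bound, summed over agents.

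**Definition 2 (Large economy).** A large economy is a sequence of populations $N^n$ of sizes $n\to\infty$, with $\sigma$ and $c$ fixed. Precisions lie in a fixed finite set $\mathcal T$, and the share of each precision converges to a positive limit.

Replicating any finite population gives a large economy.

## 3 Panels and Truthful Communication

### 3.1 Equilibrium in panels

**Definition 3 (Panel).** A panel is a set $C$ of agents with a nonempty subset $P$ of *speakers*. The other members are *listeners*. Two members are linked if and only if at least one of them is a speaker. The panel is *assortative* if all its speakers have the same precision. A *panel partition* is a network whose components are panels.

Cliques, stars and isolated agents are all panels. For a panel with $m$ members and $k$ speakers, define
$$
L(C)=m f(S_P)+k\,c(m-1)+(m-k)\,c(k).
$$
This would be the total loss if everyone acted on the speakers' signals alone. Let $L^*(N)$ be the minimum of $\sum_C L(C)$ over panel partitions of $N$.

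**Proposition 1 (Panel equilibrium).** *For every $\gamma>0$, every panel partition has an equilibrium in which speakers report their signals to all their neighbors and listeners send constant messages. In this equilibrium, the total loss of each panel $C$ is at most $L(C)$.*

A speaker knows nothing that the other members do not. She therefore expects each of them to choose, on average, the action she chooses herself, and has no reason to move them.

### 3.2 Failure of efficiency in clique partitions

Fix an integer $M\ge2$, and let $\sigma=1$ and $c(d)=d/M$. One agent in every $2M$ is an expert with precision $M$. The others have precision $1/M$.

Form stars of $2M$ agents, each with an expert as its speaker. By Proposition 1, the equilibrium loss per agent is at most $3/M$.

Now take any clique partition. At most half of the population belongs to cliques that contain an expert and have at most $M$ members. Every other agent either pays at least $1$ for links, or has access to precision at most $1$ and so loses at least $1/2$. The loss per agent is therefore at least $1/4$, whatever the strategies.

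Clique partitions thus lose a factor of at least $M/12$, with linear costs and two precision levels. By the characterizations in the December version of Pin (2026), this applies to every fully revealing equilibrium and every core outcome.

## 4 The Cost of Credible Communication

### 4.1 Approximate efficiency and stability

Let
$$
K=\frac{121}{72}<1.681.
$$
Suppose each agent is assigned a share of the social loss that depends only on her precision. The next lemma says that if no assortative panel can undercut these shares, then no network can undercut them by more than the factor $K$.

**Lemma 2 (From panels to networks).** *Let $\mathcal T$ be a finite set of precisions and let $y:\mathcal T\to\mathbb R$. Suppose that*
$$
\sum_{i\in C}y(\tau_i)\le L(C)
$$
*for every assortative panel $C$, of any size, with precisions in $\mathcal T$. Then every network $g$ on a finite set $B$ with precisions in $\mathcal T$ satisfies*
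$$
\sum_{i\in B}y(\tau_i)\le K\,\Lambda(g).
$$

To see where $K$ comes from, scale the largest share to one and ignore the prior and the linking costs. A panel with total precision $S\in[3/2,3]$ saves each listener $1-1/S\ge 2S/9$. Precision therefore commands a price of at least $2/9$ per unit and per listener. The exceptions are signals too weak to fill a panel, and these save an agent at most the price of one unit. An agent who collects precision $z$ thus uses resources worth at least $2(z-1)/9$. The number $121/72$ is the least $K$ for which $K/z+2(z-1)/9\ge1$ for all $z>0$. The proof shows that convex linking costs fit within the same constant.

The lemma yields the main result.

**Proposition 3 (Approximate efficiency and stability).** *Fix a large economy. There are partitions of $N^n$ into assortative panels and numbers $\varepsilon_n\to0$, neither depending on $\gamma$, such that for every $\gamma>0$:*

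*(a) The panel equilibrium has total loss at most $(K+\varepsilon_n)\Lambda^*(N^n)$.*

*(b) There are ex-ante transfers, summing to zero, under which the net expected losses of every coalition $B\subseteq N^n$ sum to at most $(K+\varepsilon_n)\Lambda^*(B)$.*

In part (b), a coalition that secedes gives up its links to outsiders. It may then use any network, share signals automatically, and disregard coordination.

The guarantee does not require mixing speakers of different precisions. Speakers may remain sorted, as in Pin's clubs, provided that others can listen.

### 4.2 Strong coordination motives

The frictionless benchmark ignores miscoordination. When coordination matters enough, panels are nearly optimal among all outcomes that are actually feasible.

**Proposition 4 (Optimality under strong coordination).** *Fix $\sigma$ and $c$, with $c(d)/d^2\to\infty$. For all $\bar\tau,\varepsilon>0$ there is $\bar\gamma$, independent of $n$, with the following property. If $\gamma\ge\bar\gamma$ and all precisions are at most $\bar\tau$, then every strategy profile on every network has total loss at least $L^*(N)-\varepsilon n$.*

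The strategies need not form an equilibrium. Strong coordination forces nearby agents to take almost the same action. That action can put little weight on a signal that one of them cannot see, so the useful signals belong to agents linked to their entire component.

For a single finite population the growth condition is no restriction, since $c$ can be redefined above $n-1$.

### 4.3 Limits of the guarantee

**Proposition 5 (Lower bound).** *For every $K'<5/3$, there are a large economy with two precision levels and a weight $\gamma>0$ such that, in each population $N^n$, every strategy profile on every network has total loss at least $K'\Lambda^*(N^n)$.*

In the construction, the frictionless planner gives each non-expert an expert of precision $3/2$ and a local club of total precision $1$. The loss per agent is about $2/5$. A panel can affordably offer only one of the two sources, and its loss per agent is about $2/3$ at best.

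The restriction to large economies cannot be dropped. Take $n\ge4$, $\sigma=1$ and $c(d)=((d-n+2)^+)^3$. Give one expert precision $n^2$ and everyone else precision $1$. Linking the expert and one other agent to each of the remaining $n-2$ agents gives $\Lambda^*(N)\le 2/n$.

In a panel partition, either some speaker pays $c(n-1)=1$, or some panel of size $m$ lacks the expert and has $L(C)\ge m/(1+m)$. Hence $L^*(N)\ge1/2$. By Proposition 4, no constant factor is valid for all finite populations and all $\gamma$.

## 5 Conclusion

Requiring every agent to reveal her signal forces society into cliques, and this can be arbitrarily costly. Letting some agents stay silent bounds the cost. In large economies, credibility and coordination together raise the minimum loss by less than $69$ percent, and they can raise it by more than $66$ percent.

Two questions remain. We have not located the exact constant in $[5/3,\,121/72]$. Also, our lower bound is driven by coordination, since it applies even to agents who never lie. Against a planner who controls all strategies but bears the coordination loss, the upper bound $121/72$ still holds. The true cost of lying alone may be smaller.

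## Appendix A: Proofs

### Proof of Proposition 1

An isolated agent chooses her posterior mean. Consider a panel with $m\ge2$ members and $k$ speakers. Let $\mu=\mathbb E[\theta\mid x_P]$, and for each listener $j$ let $\mu_j=\mathbb E[\theta\mid x_P,x_j]$.

Each receiver believes that a speaker's message equals her signal and was sent to all members. Listeners' messages are treated as uninformative, on and off the path. Speakers who reported truthfully choose $\mu$, and listener $j$ chooses
$$
a_j=\mu+\frac{\mu_j-\mu}{1+\gamma}.
$$
This is her best response, because all her neighbors choose $\mu$. Her messages affect nobody.

Suppose speaker $i$ sends arbitrary messages. The other members' rules are linear, so each action $a_j$ shifts by an amount $\delta_j$ that $i$ knows. Given $x_P$, the variables $\theta-\mu$ and $\mu_j-\mu$ have mean zero. If she then chooses $\mu+t$, her conditional loss exceeds its equilibrium value by
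$$
t^2+\frac{\gamma}{m-1}\sum_{j\in C\setminus\{i\}}(t-\delta_j)^2\ge0.
$$
After such messages, prescribe the minimizing $t$. No joint deviation in messages and action is profitable, so this is an equilibrium.

If there are no listeners, the total loss is $L(C)$. Otherwise let $V_j=\mathbb E(\mu_j-\mu)^2$. Apart from linking costs, listener $j$ loses
$$
f(S_P)-V_j+\frac{\gamma^2+\gamma}{(1+\gamma)^2}V_j=f(S_P)-\frac{V_j}{1+\gamma},
$$
and each speaker loses
$$
f(S_P)+\frac{\gamma}{(m-1)(1+\gamma)^2}\sum_{j\in C\setminus P}V_j.
$$
Since $k\le m-1$, the listeners' gains cover the speakers' extra losses. ∎

### Proof of Lemma 2

Let $\lambda=\max y$. If $\lambda\le0$ there is nothing to prove. Otherwise, divide $y$ and $c$ by $\lambda$, and multiply $\sigma$ and all precisions by $\lambda$. This divides $L$ and $\Lambda$ by $\lambda$, so we may assume $\max y=1$. Put
$$
\alpha=K-1=\tfrac{49}{72}\in\big[\tfrac23,\tfrac34\big].
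$$

**Step 1: prices.** For $\ell\in B$ and integers $k\ge1$, define
$$
\Pi_\ell=1-y(\tau_\ell),\qquad
W_\ell=\frac{\Pi_\ell+c(d_\ell)}{d_\ell+1},\qquad
h_\ell=\frac{c(d_\ell)}{d_\ell+1},\qquad
v_k(\ell)=\frac{1-f(k\tau_\ell)}{k}.
$$
Then $\Pi_\ell\ge0$ and $W_\ell\ge h_\ell\ge0$.

Apply the hypothesis to a panel with $k$ speakers of precision $\tau_\ell$ and $m-k$ listeners whose share is $1$. This gives
$$
\Pi_\ell+c(m-1)\ge m\,v_k(\ell)-(m-k)\frac{c(k)}k\qquad(1\le k\le m).\tag{1}
$$
For $k\le d_\ell$, take $m=d_\ell+1$. Since $m-k\le d_\ell$ and $c(k)/k\le c(d_\ell)/d_\ell$,
$$
W_\ell\ge v_k(\ell)-\min\{c(k)/k,\;h_\ell\}\qquad(k\le d_\ell).\tag{2}
$$
Taking $m=k=d_\ell+1$ in (1), and using $h_\ell\le W_\ell$ in (2), we get
$$
W_\ell\ge v_{d_\ell+1}(\ell),\qquad W_\ell\ge\tfrac12v_k(\ell)\quad(k\le d_\ell+1).\tag{3}
$$
For $k>d_\ell$, take $m=k$ and use $W_\ell\ge\Pi_\ell/k$:
$$
W_\ell\ge v_k(\ell)-c(k-1)/k\qquad(k>d_\ell).\tag{4}
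$$

**Step 2: reduction to one agent.** Fix $i\in B$ and write
$$
d=d_i,\qquad \bar c=c(d),\qquad z=\sigma+S_{\bar N_i},\qquad Q=\alpha\bar c+\sum_{\ell\in\bar N_i}W_\ell .
$$
It suffices to prove
$$
Q+K/z\ge1.\tag{5}
$$
Indeed, $W_\ell$ appears $d_\ell+1$ times when (5) is summed over $i$. The sum therefore reads $K\Lambda(g)+\sum_\ell\Pi_\ell\ge|B|$, which is the lemma.

If $d=0$, then (3) gives $Q\ge1-1/z$, so (5) holds.

**Step 3: degree one.** Let $j$ be the neighbor of $i$. By (2) and (3),
$$
W_i\ge\max\{\bar c/2,\;v_1(i)-\bar c/2,\;v_2(i)\},\qquad
W_j\ge\max\{v_1(j)-\bar c,\;v_1(j)/2,\;v_2(j)/2\}.
$$
Since $\alpha\ge1/2$, we have $Q\ge\max\{v_1(i),v_1(j)\}=1-1/b$, where $b=\sigma+\max\{\tau_i,\tau_j\}$. This proves (5) if $z\le5b/3$.

Otherwise both precisions lie in $(2z/5,3z/5)$. Write $\sigma+2\tau_i=(1+t)z$ and $\sigma+2\tau_j=(1-t)z$, with $|t|<1/5$. Then
$$
Q\ge v_2(i)+\tfrac12v_2(j)
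=\frac34-\frac1z\left[\frac1{2(1+t)}+\frac1{4(1-t)}\right]
\ge\frac34-\frac5{6z}.
$$
The last step holds because the bracket is convex in $t$ and at most $5/6$ at $t=\pm1/5$. As $K\ge5/3$, this proves (5) for $z\le10/3$.

Averaging two of the bounds on $W_j$, with weights $2/3$ and $1/3$, gives $W_j+\frac23\bar c\ge\frac56v_1(j)$. Hence
$$
Q\ge v_2(i)+\tfrac56v_1(j)
\ge\frac12\Big(1-\frac5{4z}\Big)+\frac56\Big(1-\frac5{2z}\Big)
=\frac43-\frac{65}{24z}.
$$
This proves (5) for $z\ge25/8$. Since $25/8<10/3$, all $z$ are covered.

**Step 4: adjusted prices.** From now on $d\ge2$. Let $D=d+1$, $h=\bar c/D$ and $\kappa=\bar c/d$, so that $h\le\kappa\le3h/2$. For $\ell\in\bar N_i$, put
$$
\delta_\ell=\max\{h,\min\{\kappa,h_\ell\}\},\qquad e_\ell=W_\ell+\delta_\ell .
$$
By (2) and (4),
$$
e_\ell\ge v_k(\ell)\qquad(1\le k\le d).\tag{6}
$$
Since $\delta_i=h$ and every $\delta_\ell\le\kappa$,
$$
\sum_{\ell\in\bar N_i}\delta_\ell\le h+d\kappa\le\tfrac43\bar c.\tag{7}
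$$
If $\delta_\ell>h$, then $\delta_\ell\le W_\ell$ and $h\ge\frac23\delta_\ell$. So $\delta_\ell-h\le W_\ell/3$ in all cases, and
$$
W_\ell+\beta h\ge\beta e_\ell\qquad(0\le\beta\le\tfrac34).\tag{8}
$$

Call $\ell$ *dominant* if $\sigma+\tau_\ell>3$. Let $A=(\frac29-\frac23\bar c)^+$. We claim that every non-dominant $\ell\in\bar N_i$ satisfies, with $s=\sigma+D\tau_\ell$,
$$
De_\ell\ge\tfrac29s-A=\min\big\{\tfrac29s,\;\tfrac29(s-1)+\tfrac23\bar c\big\}.\tag{9}
$$
We use the fact that $1-1/u\ge2u/9$ for $u\in[3/2,3]$.

First suppose $\sigma+d\tau_\ell\ge3/2$. Let $k\ge1$ be the least integer with $\sigma+k\tau_\ell\ge3/2$. Then $k\le d$. Also $\sigma+k\tau_\ell\le3$, by non-dominance if $k=1$ and by minimality if $k>1$. So (6) gives $e_\ell\ge\frac29(\sigma/k+\tau_\ell)\ge\frac29s/D$.

Next suppose $\sigma+d\tau_\ell<3/2$, so that $s<\frac32\cdot\frac Dd\le\frac94$. We have $De_\ell\ge DW_\ell+\bar c\ge\bar c$, which proves (9) if $s\le1$. For $s>1$, note that $Dv_D(\ell)=1-1/s$, and distinguish two cases.

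- If $D\le d_\ell$, then (3) gives $De_\ell\ge\frac{s-1}{2s}+\bar c\ge\frac29(s-1)+\bar c$.
- If $D>d_\ell$, then (4) gives $De_\ell\ge\max\{1-1/s,\bar c\}$. For $s\ge3/2$ this is at least $\frac29s$. For $s<3/2$ it is at least $\frac{s-1}{3s}+\frac23\bar c\ge\frac29(s-1)+\frac23\bar c$.

This establishes (9).

**Step 5: no member of $\bar N_i$ is dominant.** Summing (9) over $\bar N_i$ and dividing by $D$ gives $\sum_\ell e_\ell\ge\frac29z-A$.

If $\bar c\le1/3$, then (7) and $\alpha\ge2/3$ yield $Q\ge\sum_\ell e_\ell-\frac23\bar c\ge\frac29(z-1)$. Therefore
$$
Q+\frac Kz\ge2\sqrt{\frac{2K}9}-\frac29=\frac{11}9-\frac29=1.
$$
If $\bar c>1/3$, then $A=0$, and (8) with $\beta=\alpha$ yields $Q\ge\frac29\alpha z$. Therefore
$$
Q+\frac Kz\ge\frac{11}9\sqrt\alpha=\sqrt{\frac{5929}{5832}}>1.
$$

**Step 6: some $j\in\bar N_i$ is dominant.** Let $b=\sigma+\tau_j>3$. By (6), $W_j\ge1-1/b-\kappa$. For $d\ge2$ we also have
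$$
\alpha\bar c-\kappa\ge\Big(\frac23-\frac1d\Big)\bar c\ge\frac{dh}4.
$$
Hence
$$
Q\ge1-\frac1b+\sum_{\ell\in\bar N_i\setminus\{j\}}\Big(W_\ell+\frac h4\Big).
$$
If another member $\ell$ is dominant, (3) gives $W_\ell\ge\frac12v_1(\ell)>\frac13>\frac1b$, and (5) follows.

Otherwise write $z=(1+r)b$, so the members other than $j$ have total precision $rb$. By (9), their $e_\ell$ sum to at least $\frac29(rb-1)^+$. By (8) with $\beta=1/4$, the sum in the last display is then at least $(rb-1)^+/18$. Thus
$$
b\Big(Q+\frac Kz-1\Big)\ge\frac{b(rb-1)^+}{18}+\frac K{1+r}-1
\ge\frac{3r-1}6+\frac K{1+r}-1.
$$
The last expression equals $\frac{1+r}2+\frac K{1+r}-\frac53$, which is at least $\sqrt{2K}-\frac53=\frac16$. This proves (5) in the last case. ∎

### Proof of Proposition 3

For an assortative panel $C$ with precisions in $\mathcal T$, let $\nu(C)\in\mathbb R_+^{\mathcal T}$ count its members of each precision. For $w\in\mathbb R_+^{\mathcal T}$, define
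$$
F(w)=\inf\Big\{\sum_C\omega_CL(C):\ \sum_C\omega_C\,\nu(C)=w\Big\},
$$
where the weights $\omega_C\ge0$ have finite support. Singletons make $F$ finite. It is also nonnegative, convex and positively homogeneous.

Let $\pi$ be the vector of limiting shares. It is an interior point of the orthant, so $F$ has a subgradient $y$ at $\pi$. Homogeneity gives $y\cdot\pi=F(\pi)$ and $y\cdot w\le F(w)$ for all $w\ge0$. In particular $y\cdot\nu(C)\le L(C)$, so Lemma 2 applies to $y$.

Choose a partition of $N^n$ into assortative panels that minimizes $\sum_CL(C)$, and call the minimum $L_n$. To bound $L_n$, fix $\varepsilon\in(0,1)$ and take weights for $\pi$ with value at most $F(\pi)+\varepsilon$. For large $n$, the population contains $\lfloor(1-\varepsilon)n\omega_C\rfloor$ copies of each $C$, all disjoint. Isolate the remaining $\varepsilon n+O(1)$ agents, each of whom loses at most $1/\sigma$. Since $\varepsilon$ is arbitrary, $\limsup L_n/n\le F(\pi)=y\cdot\pi$. Therefore
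$$
\rho_n=\frac1n\Big(L_n-\sum_{i\in N^n}y(\tau_i)\Big)^+\longrightarrow0.
$$

Let $\mathcal L$ be the total loss in the panel equilibrium. By Proposition 1, $\mathcal L\le L_n$ for every $\gamma$. Choose transfers so that agent $i$'s net expected loss is
$$
Y_i=y(\tau_i)+\frac1n\Big(\mathcal L-\sum_{j\in N^n}y(\tau_j)\Big).
$$
The transfers sum to zero. They are paid ex ante, so they do not affect incentives. By Lemma 2,
$$
\sum_{i\in B}Y_i\le K\Lambda^*(B)+\rho_n|B|\qquad\text{for all }B\subseteq N^n.
$$
Finally, $\Lambda^*(B)\ge\zeta|B|$, where $\zeta=\inf_d\,[f((d+1)\max\mathcal T)+c(d)]$ is positive because $c(d)\to\infty$. Setting $\varepsilon_n=\rho_n/\zeta$ proves (b). Taking $B=N^n$ proves (a). ∎

### Proof of Proposition 4

Fix a network and a strategy profile with total loss $\mathcal L$. Since $L^*(N)\le n/\sigma$, we may assume $\mathcal L\le n/\sigma$. All actions are then square integrable. Write $\|\cdot\|$ for the $L^2$ norm.

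Let $U_i$ be the set of agents in $i$'s component who are linked to all its other members. Then $U_i\subseteq\bar N_i$. For each $\ell\in\bar N_i\setminus U_i$, choose an agent $k(\ell)$ at distance two from $\ell$. Her action is independent of $\eta_\ell$.

We adapt the proof of the inequality of Van Trees (1968). For a set $A$ of agents, let
$$
Z_A=\sum_{\ell\in A}\tau_\ell\eta_\ell-\sigma\theta,
$$
so that $\|Z_A\|^2=\sigma+S_A$. The Gaussian variable $Z_{\bar N_i}$ is uncorrelated with every signal in $\bar N_i$, and hence independent of $a_i$. Thus $\mathbb E[(a_i-\theta)Z_{\bar N_i}]=1$.

For $\ell\in\bar N_i\setminus U_i$ we have $\mathbb E[(a_i-\theta)\eta_\ell]=\mathbb E[(a_i-a_{k(\ell)})\eta_\ell]$. Separating these terms and applying Cauchy–Schwarz gives
$$
1\le\|a_i-\theta\|\sqrt{\sigma+S_{U_i}}+\sum_{\ell\in\bar N_i\setminus U_i}\sqrt{\tau_\ell}\,\|a_i-a_{k(\ell)}\|.\tag{10}
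$$

Fix an integer $\Delta$ with $c(\Delta)>0$. Call an agent *bad* if her degree exceeds $\Delta$ or her expected coordination loss exceeds $\sqrt\gamma$. Since $\mathcal L\le n/\sigma$ and $c(d)/d$ is nondecreasing,
$$
\sum_{j\text{ bad}}d_j\le\frac{n\Delta}\sigma\Big(\frac1{c(\Delta)}+\frac1{\sqrt\gamma}\Big).
$$
An agent within distance two of a bad agent is bad, or adjacent to a bad agent, or adjacent to a non-bad neighbor of one. Bad agents have positive degree. So the number of such agents is at most
$$
\sum_{j\text{ bad}}(1+\Delta d_j)\le\beta n,\qquad
\beta=\frac{2\Delta^2}\sigma\Big(\frac1{c(\Delta)}+\frac1{\sqrt\gamma}\Big).
$$

Take any other agent $i$. A shortest path from $i$ to $k(\ell)$ has at most three links, each with a non-bad endpoint. Across such a link, actions differ by at most $\sqrt\Delta\,\gamma^{-1/4}$ in norm. The sum in (10) is therefore at most
$$
\delta=3(\Delta+1)\sqrt{\bar\tau\Delta}\,\gamma^{-1/4},
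$$
and so $\|a_i-\theta\|^2\ge f(S_{U_i})-2\delta/\sigma$. Summing over agents,
$$
\mathcal L\ge\sum_{i\in N}\big[f(S_{U_i})+c(d_i)\big]-\frac{(\beta+2\delta)n}\sigma .
$$

The sum on the right is at least $L^*(N)$. Indeed, a component with $U_i\ne\emptyset$ becomes a panel with speakers $U_i$ once the links among its other members are deleted. A component with $U_i=\emptyset$ can be split into singletons. Neither operation raises any agent's term.

Since $\Delta^2/c(\Delta)\to0$, we can choose $\Delta$ and then $\bar\gamma$ so that $\beta+2\delta\le\sigma\varepsilon$ for all $\gamma\ge\bar\gamma$. ∎

### Proof of Proposition 5

Fix an integer $q\ge6$ and let
$$
D=q^3+1,\qquad\sigma=\frac1q,\qquad c(d)=\frac{(d-q^2)^+}q+\big((d-q^3)^+\big)^3.
$$
Let $n$ range over the multiples of $D$. One agent in every $D$ is an expert with precision $3/2$. The others are novices with precision $1/q^2$.

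Link each expert to her own $q^3$ novices, and divide the novices into cliques of size $q^2$. Every agent then has access to precision at least $5/2$. Novices pay nothing for links, and each expert pays at most $q^2$. Hence
$$
\Lambda^*(N^n)\le\Big(\frac25+\frac1q\Big)n.\tag{11}
$$

We claim that a panel with $m$ members, $e$ expert speakers and $j$ novice speakers satisfies
$$
L(C)\ge\Big(1-\frac2q\Big)m-\frac{eD}3.\tag{12}
$$

Suppose first that $e=0$. If $j\le q^2+q$, then $f(S_P)\ge1/(1+2/q)\ge1-2/q$. If $j>q^2+q$, every member pays at least $c(j-1)\ge1$. In both cases (12) holds.

Suppose next that $e\ge1$. If $m\le2q^2$, the right side of (12) is negative. If $m>2q^2$, then $c(m-1)\ge m/(3q)$. So when $j\ge3q$, the speakers alone pay at least $m$. When $j<3q$,
$$
f(S_P)\ge\frac1{3e/2+4/q}\ge\frac2{3e}-\frac2q\ge1-\frac e3-\frac2q,
$$
where the last step uses $(e-1)(e-2)\ge0$ for integer $e$. In addition, the expert speakers pay at least $e(m-D)^+\ge e(m-D)/3$ for links. Adding this to $mf(S_P)$ gives (12).

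There are $n/D$ experts, so summing (12) over any panel partition gives $L^*(N^n)\ge(2/3-2/q)n$. Apply Proposition 4 with $\varepsilon=1/q$. For some $\gamma$ independent of $n$, every strategy profile on every network has total loss at least $(2/3-3/q)n$. By (11), its ratio to $\Lambda^*(N^n)$ is at least
$$
\frac{2/3-3/q}{2/5+1/q},
$$
which exceeds $K'$ for large $q$. ∎
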